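# Which "And"- and "Or"-Operations Can Be Computed Exactly by One Hidden Layer of Neurons? The Complete List of t-Norms and t-Conorms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alvarez et al. showed that $\max(0,x+y-1)$ is the only fuzzy "and"-operation computed by a single neuron. They asked what can be computed exactly by adding the outputs of finitely many neurons. We answer this question for t-norms, i.e., for commutative, associative, monotone operations on $[0,1]$ with unit 1. The number of neurons, the weights, and the activation functions are arbitrary, and no continuity is assumed. The t-norms that can be computed are exactly $\max(0,x+y-1)$, $\min(x,y)$, $xy$, and the ordinal sums of two copies of $\max(0,x+y-1)$ on $[0,e]$ and $[e,1]$, $0<e<1$. They require one, two, two, and three neurons, respectively. The list of t-conorms is dual. When the activation functions are continuous and the weight vectors are pairwise non-parallel, each activation function is, on the range of its input, a polynomial plus at most two rectified linear terms. For three or more inputs, only two t-norms remain: $\max(0,x+y-1)$ and the product.

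**Keywords:** neural networks, fuzzy logic, t-norms, ridge functions, ordinal sums, rectified linear neurons

## 1 Formulation of the Problem

### 1.1 The aim of this section

We first recall why it is useful to compute logical operations by very shallow networks. We then describe what is known, what was left open, and what we prove.

### 1.2 Why fuzzy operations, and why one hidden layer

A recommendation is easier to trust when it comes from rules such as "if the road is wet and the speed is high, then brake". In fuzzy logic, each condition holds to a degree between 0 and 1. These degrees are combined by "and"-operations (t-norms) and "or"-operations (t-conorms).

A neuron applies a function of one variable to an affine combination of the inputs. All neurons of a layer can work simultaneously, so widening a layer costs little time, while each additional layer causes a delay. It is therefore of interest to know which fuzzy operations need only one layer of neurons, followed by a summation.

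### 1.3 What is known

Alvarez, Urenda, Csiszár, Csiszár, Dombi, Eigner, and Kreinovich [3] obtained the following results.

- A single neuron computes only one "and"-operation, the Łukasiewicz operation $\max(0,x+y-1)$.
- If an affine term is added to this neuron, the only new continuous t-norm is $\min(x,y)$.
- The product $xy$ can be computed by two neurons.

It is also known that associative polynomials have degree at most one in each variable; see, e.g., [1]. Multi-layer rectified linear networks have been characterized by formulas of fuzzy logics [6]. These results do not restrict what one layer with arbitrary activation functions can compute.

### 1.4 The remaining question

Section 3.4 of [3] asks for all operations that are computed exactly by finitely many neurons in one layer. It suggests that $xy$ and its dual $x+y-xy$ may be the only further examples. We are not aware of an earlier answer.

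### 1.5 Our answer

We give the complete list for t-norms and t-conorms, with the smallest number of neurons for each entry. Among differentiable operations, the suggestion from [3] is correct. In general, there is exactly one more family of t-norms, which depends on one parameter and needs three neurons.

### 1.6 Where our tools come from

A function of one linear form is called a *ridge function*. Lemmas 1 and 2 below are versions of standard facts about sums of ridge functions; see [4, 14], and [2] for arbitrary summands. We also use the structure theorem for continuous t-norms [8, 9, 12].

Gaining smoothness by integrating a functional equation is a classical technique [7]. Elimination by differentiation goes back to Abel; for its use in web geometry, together with analytic continuation, see [15, 16]. The last step of Lemma 5, on injective entire functions, is also known; see, e.g., [17]. The main difficulty here is that the operation itself is unknown and is initially only monotone.

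## 2 Definitions and the Main Results

**Definition 1.** *By an* "and"-operation *(t-norm), we mean a function $T:[0,1]^2\to[0,1]$ that is commutative, associative, non-decreasing in each variable, and satisfies $T(x,1)=x$. An* "or"-operation *(t-conorm) is defined in the same way, with the unit 0 instead of 1.*

Every t-norm satisfies $0\le T(x,y)\le\min(x,y)$.

**Definition 2.** *We say that $f:[0,1]^d\to\mathbb R$ is* computed by $n$ neurons *if, at every point of the cube,*

$$f(x_1,\dots,x_d)=\sum_{j=1}^n s_j(w_{j0}+w_{j1}x_1+\dots+w_{jd}x_d)\tag{1}$$

*for some real numbers $w_{jk}$ and some functions $s_j:\mathbb R\to\mathbb R$. If this holds for some $n$, we call $f$ a* ridge sum.

*Comment.* The activation functions $s_j$ may differ from each other and need not be measurable. Output weights and an additive constant are absorbed into them.

**Definition 3.** *For $0<e<1$, let*

$$T_e(x,y)=\begin{cases}\max(0,x+y-e)&\text{if }x,y\le e,\\ \max(e,x+y-1)&\text{if }x,y\ge e,\\ \min(x,y)&\text{otherwise.}\end{cases}\tag{2}$$

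This is the ordinal sum of two Łukasiewicz operations, so it is a t-norm [8].

**Theorem 1.** *A t-norm is a ridge sum if and only if it appears in the following table. The last column gives the smallest number of neurons that compute it.*

| Name | Operation | Neurons |
|---|---|---|
| $T_L$ | $\max(0,x+y-1)$ | 1 |
| $T_M$ | $\min(x,y)$ | 2 |
| $T_P$ | $xy$ | 2 |
| $T_e$, $0<e<1$ | formula (2) | 3 |

**Theorem 2.** *The t-conorms that are ridge sums are exactly $\min(x+y,1)$, $\max(x,y)$, $x+y-xy$, and $1-T_e(1-x,1-y)$ for $0<e<1$. The smallest numbers of neurons are 1, 2, 2, and 3, respectively.*

*Comments.*

- The one-neuron theorem of [3] does not assume associativity or monotonicity. From two neurons on, associativity cannot be dropped. Indeed, each mixture $\theta T_L+(1-\theta)T_M$, $0<\theta<1$, satisfies the other requirements of Definition 1 and is a function of $x+y$ plus a function of $x-y$.
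- It matters that the interval is bounded. On $[0,\infty)$, the "box-plus" operation of coding theory [5], $\ln\cosh\frac{x+y}2-\ln\cosh\frac{x-y}2$, is commutative, associative, monotone, and analytic, and it uses two neurons. Its unit is at infinity.

### 2.1 Proof of Theorem 1: the listed operations are ridge sums

Write $z_+=\max(0,z)$. Then

$$\begin{aligned}
T_L&=(x+y-1)_+,\qquad T_M=x-(x-y)_+,\qquad T_P=\tfrac14(x+y)^2-\tfrac14(x-y)^2,\\
T_e&=\big[e-(e-x)_+\big]-(e-y)_++\big[(e-x-y)_++(x+y-1-e)_+\big].
\end{aligned}\tag{3}$$

The last formula is checked directly on the four rectangles cut out by $x=e$ and $y=e$. Its three groups of terms depend on $x$, $y$, and $x+y$.

For the converse, we show that a t-norm which is a ridge sum is continuous (Section 2.3). Such a t-norm consists of nilpotent and strict blocks. We identify these blocks in Sections 2.4 and 2.5, and determine how they can be combined in Section 2.6.

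### 2.2 Two facts about ridge sums

Let $Q=(0,1)^2$. After merging parallel neurons, a ridge sum becomes $\sum_{j=1}^N s_j(L_j)$, where the $L_j$ are non-zero, pairwise non-proportional linear forms. Choose vectors $v_j\ne0$ with $L_j(v_j)=0$, and let $\partial_j$ be the derivative along $v_j$.

**Lemma 1.** *Let $f=\sum_j s_j(L_j)$ be bounded and measurable on $Q$. Then $f=\sum_j\sigma_j(L_j)$ for some distributions $\sigma_j$ on the intervals $L_j(Q)$.*

*For any such decomposition, let $z\in Q$, let $L_j(w)=1$, and let $\chi\ge0$ be a smooth function with integral 1 supported sufficiently close to 0. Then, for $t$ near 0,*

$$\sigma_j(L_j(z)+t)=\int\chi(\tau)f(z+tw+\tau v_j)\,d\tau+(\text{a }C^\infty\text{ function of }t).\tag{4}$$

*In particular, the $\sigma_j$ are locally bounded functions.*

**Proof.** The difference operator $\Delta_{\tau v_j}$ annihilates the $j$-th term, so $\Delta_{\tau v_1}\cdots\Delta_{\tau v_N}f=0$. Dividing by $\tau^N$ and letting $\tau\to0$, we get $\partial_1\cdots\partial_Nf=0$ in the sense of distributions.

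Every distributional solution of this equation on $Q$ has the required form, by induction on $N$. Indeed, $\partial_Nf=\sum_{j<N}\rho_j(L_j)$ by the induction hypothesis. Choose $\sigma_j$ with $L_j(v_N)\sigma_j'=\rho_j$. Then $\partial_N$ annihilates $f-\sum_{j<N}\sigma_j(L_j)$. Since $Q$ is convex, this difference depends only on $L_N$.

To get (4), integrate the decomposition against $\chi(\tau)$. For $k\ne j$, we have $L_k(v_j)\neq0$, so the $k$-th term becomes a convolution with a test function and is smooth in $t$. ∎

Let $\Lambda$ be a non-horizontal line. Call $z\in\Lambda\cap Q$ *regular* for $f$ if $f$ is continuous near $z$ and, on each side of $\Lambda$, agrees with a $C^1$ function defined around $z$. The *jump* at $z$ is the right limit of $f_x$ minus its left limit. For horizontal lines, we use $f_y$ in the same way.

**Lemma 2.**

*(a) If $\sum_{j=1}^N\sigma_j(L_j)=0$ on a connected open set $U$, then each distribution $\sigma_j$ is a polynomial of degree at most $N-2$ on $L_j(U)$.*

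*(b) For $f$ as in Lemma 1, the jump is the same at all regular points of a line $\Lambda$. If it is non-zero, then $\Lambda$ is a level line of some $L_j$.*

**Proof.** (a) Applying $\prod_{k\ne j}\partial_k$ gives $\sigma_j^{(N-1)}=0$ on $L_j(U)$.

(b) If necessary, add to the list a form $L_j$ that is constant on $\Lambda$, with $\sigma_j=0$. By symmetry and scaling, assume that $L_j(1,0)=1$. Use (4) with $w=(1,0)$ at a regular point $z$. It shows that the jump of $\sigma_j'$ at $L_j(z)$ is the $\chi$-average of the jumps of $f$ near $z$. Shrinking the support of $\chi$, we see that the jump of $f$ at $z$ equals that of $\sigma_j'$. ∎

### 2.3 Continuity comes for free

**Lemma 3.** *Let a t-norm $T$ be a ridge sum. Then $T$ is continuous on $[0,1]^2$, and on $Q$ we have*

$$T(x,y)=A(x)+B(y)+\sum_{i=1}^m r_i(\ell_i),\qquad \ell_i=x+\lambda_iy,\tag{5}$$

*with distinct $\lambda_i\ne0$ and locally absolutely continuous $A$, $B$, $r_i$. Moreover, $T$ is locally Lipschitz on $Q$ outside the line $x+y=1$.*

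**Proof.** Being monotone, $T$ is measurable. Lemma 1 gives (5) almost everywhere, with locally bounded terms.

*The upper edge.* For each of the $m+1$ forms $x,\ell_1,\dots,\ell_m$, choose the vector $v_j$ with second component $-1$. Let $x$ range over a compact subset of $(0,1)$, let $1/2\le y\le1$, and let $h,\tau>0$ be small. The original pointwise representation gives

$$\Delta_{(h,0)}\Delta_{\tau v_1}\cdots\Delta_{\tau v_{m+1}}T(x,y)=0.$$

This expresses $T(x+h,y)-T(x,y)$ as a signed sum of values $T(x+\xi,y-k\tau)$, where $1\le k\le m+1$ and the shifts $\xi$ do not depend on $x,y$.

The monotone map $y\mapsto T(\cdot,y)\in L^1(0,1)$ is continuous outside a countable set. Choose $\tau$ so that it is continuous at all the points $1-k\tau$. Comparing $y=1$ with the limit $y\uparrow1$, we find that $d(x)=x-T(x,1^-)$ satisfies $d(x+h)=d(x)$ almost everywhere on the compact set. Thus $d$ is almost everywhere constant. Since $0\le d(x)\le x$, this constant is 0. By monotonicity, $T(x,1^-)=x$ for all $x\in(0,1)$.

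*Bounds on the derivatives.* We have $T_x\ge0$ and $T_y\ge0$ as distributions. By (4), with horizontal and vertical $w$, the distributions $A'$, $B'$, $r_i'$, and $\lambda_ir_i'$ are locally bounded from below. In particular, they are Radon measures, and $r_i'$ is locally bounded if $\lambda_i<0$.

Test (5) against $\theta'(x)$, where $\theta\in C_c^\infty(0,1)$. The term $B$ disappears, and the right-hand side becomes continuous in $y\in[0,1]$. Let $y\to0$ and $y\to1$, and then repeat with the variables exchanged. On $(0,1)$, we obtain

$$\begin{aligned}
A'(x)+\sum_i r_i'(x)&=0,& A'(x)+\sum_i r_i'(x+\lambda_i)&=1,\\
B'(y)+\sum_i\lambda_ir_i'(\lambda_iy)&=0,& B'(y)+\sum_i\lambda_ir_i'(1+\lambda_iy)&=1.
\end{aligned}\tag{6}$$

Every term in (6) is locally bounded from below, so every term is locally bounded.

For $\lambda_i>0$, this controls $r_i'$ on $(0,1)$, $(\lambda_i,1+\lambda_i)$, $(0,\lambda_i)$, and $(1,1+\lambda_i)$. These intervals cover $\ell_i(Q)$, except for the point 1 when $\lambda_i=1$. In that case, $r_i'$ could have an atom at 1. Then $T$ would have the same non-zero discontinuity all along the line $x+y=1$, which is impossible near $(1,0)$ because $0\le T\le y$. So all terms of (5) are locally absolutely continuous.

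Thus $T$ agrees almost everywhere in $Q$ with a continuous function. By monotonicity, it agrees with it everywhere in $Q$. Continuity on the boundary follows from $T\le\min$, $T(x,1^-)=x$, monotonicity, and commutativity. ∎

We can now use the following classical result [9, 12]; see [8] for a proof.

**Structure theorem.** *For every continuous t-norm $T$, there is a possibly empty family of disjoint intervals $(a,b)\subseteq(0,1)$ such that $T=\min$ outside the squares $[a,b]^2$. On each square, after the increasing affine rescaling of $[a,b]$ onto $[0,1]$, the operation $T$ becomes a t-norm*

$$g^{-1}\big(\min(g(0),\,g(x)+g(y))\big),\tag{7}$$

*where $g:[0,1]\to[0,\infty]$ is continuous and strictly decreasing, with $g(1)=0$.*

We call these squares *blocks*. A t-norm (7) is *nilpotent* if $g(0)<\infty$, and *strict* otherwise. If $T$ is a ridge sum, so is each rescaled block.

### 2.4 Nilpotent blocks

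**Lemma 4.** *A nilpotent t-norm that is a ridge sum equals $T_L$.*

**Proof.** Normalize $g(0)=1$. Let $\Gamma\subset Q$ be the curve $g(x)+g(y)=1$, and let $Z$ be the connected open part of $Q$ below it. Then $T=0$ on $Z$, and $T>0$ above $\Gamma$.

By Lemma 2(a), each function in (5) is a polynomial on the corresponding image of $Z$. The resulting polynomials in $x,y$ add up to zero identically. After subtracting them, we may assume that each function vanishes on the image of $Z$.

The closure of $Z$ contains $(0,0)$, $(1,0)$, and $(0,1)$. Hence $A$, $B$, and all $r_i$ with $\lambda_i<0$ vanish identically. For $\lambda_i>0$, we have $r_i=0$ on $\ell_i(Z)=(0,\mu_i)$, and $\ell_i\le\mu_i$ on $\Gamma$.

Since $T$ does not vanish identically near any point of $\Gamma$, each such point lies on one of the lines $\ell_i=\mu_i$. All but finitely many lie on exactly one. Near such a point $(x_1,y_1)$, the curve $\Gamma$ coincides with this line, and $T=r_i(\ell_i)$. On a small half-disc above the line, we therefore have

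$$g(x)+g(y)-g(r_i(\ell_i))=0.$$

By Lemma 2(a) with $N=3$, the function $g$ is affine near $x_1$. So $g$ is piecewise affine, with finitely many pieces.

Suppose that its slope changes at some $x_1$. Choose $(x_1,y)$ above $\Gamma$ so that neither $y$ nor $T(x_1,y)$ is a break point of $g$. Since $T_x=g'(x)/g'(T)$ there, the jump across the line $x=x_1$ is non-zero. In $Z$, the jump across the same line is zero. This contradicts Lemma 2(b). Hence $g(x)=1-x$, and $T=T_L$. ∎

### 2.5 Strict blocks

**Lemma 5.** *A strict t-norm that is a ridge sum equals $T_P$.*

**Proof.** Now $g(T(x,y))=g(x)+g(y)$ on $(0,1]^2$. We will show that $T$ extends to an entire function on $\mathbb C^2$.

**Step 1: $g$ is $C^1$ on $(0,1)$, and $q:=-g'$ is positive.**

Suppose that $(x,y)\in Q$, $x+y>1$, and $g$ has a finite derivative at $\zeta=T(x,y)$. Since $g(x')-g(x)=g(T(x',y))-g(\zeta)$, we have

$$\limsup_{x'\to x}\frac{|g(x')-g(x)|}{|x'-x|}\le C\,|g'(\zeta)|,\tag{8}$$

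where $C$ is a Lipschitz constant of $T$ near $(x,y)$.

Given $x_0$, we can find such a point $(x_0,y_0)$, because $g$ is differentiable almost everywhere. For all $x$ near $x_0$, the same $\zeta$ is attained at some $y$ near $y_0$. So (8) shows that $g$ is locally Lipschitz, and $q$ is locally bounded.

At almost every point of $Q$, the function $T$ is differentiable and $g$ is differentiable at $x$ and $y$. The derivative of $T$ along $(T_y,-T_x)$ is zero, and hence so is that of $g(T)$. This gives

$$q(x)T_y=q(y)T_x.\tag{9}$$

Let $\psi\in C_c^\infty(0,1)$ satisfy $\int\psi q=0$. Multiply (9) by $\psi(y)$ and integrate. The term $A'$ disappears, and for almost all $x$ we get

$$q(x)M_\psi(x)=\sum_i\int\psi(y)q(y)\,r_i'(x+\lambda_iy)\,dy,\qquad M_\psi(x):=-\int\psi'(y)T(x,y)\,dy.\tag{10}$$

By (5), $M_\psi$ is $C^\infty$ on $(0,1)$. The right-hand side of the first identity is continuous, because $\psi q$ is bounded and the $r_i'$ are locally integrable. To divide by $M_\psi$, we use the following observation.

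(∗) *If $J\subseteq(0,1)$ is an open interval and $g$ is not affine on $T(x_0,J)$, then $M_\psi(x_0)\ne0$ for some $\psi\in C_c^\infty(J)$ with $\int\psi q=0$.*

Otherwise, the functional $\psi\mapsto M_\psi(x_0)$ would be a multiple of $\psi\mapsto\int\psi q$. Then $T(x_0,y)=c_1+c_2g(y)$ on $J$, with $c_2\ne0$. Since $g(T(x_0,y))=g(x_0)+g(y)$, the function $g$ would be affine on $T(x_0,J)$.

We can apply (∗) with $J=(0,1)$, because $g$ is unbounded on $(0,x_0)$. So $q$ has a continuous version, and $g\in C^1$.

If $q(\zeta)=0$, then (8) gives $q(x)=0$ for all $x$ slightly larger than $\zeta$: for these $x$, the solution $y$ of $T(x,y)=\zeta$ is close to 1. This contradicts the strict monotonicity of $g$. Thus $q>0$, $T\in C^1(Q)$, and $T_x=q(x)/q(T)$. By (4), the functions $A$, $B$, $r_i$ are also $C^1$.

**Step 2: $g$ is not affine on any subinterval of $(0,c_0)$, where $c_0=T(\frac12,\frac12)$.**

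Suppose that $(a,b)$ is a maximal interval on which $g$ is affine, with $a<c_0$. We have $a>0$, since $g(0)=\infty$. The open set $U=\{z\in Q:a<T(z)<b\}$ is connected, being convex in the coordinates $g(x),g(y)$. On $U$, the function $T$ is affine in $g(x)+g(y)$, so

$$T_{xy}=\sum_i\lambda_ir_i''(\ell_i)=0.$$

By Lemma 2(a), each $r_i''$ is a polynomial on $\ell_i(U)$.

The curve $\Gamma=\{z\in Q:T(z)=a\}$ lies in the closure of $U$. Suppose that some $z\in\Gamma$ satisfies $\ell_i(z)\in\ell_i(U)$ for all $i$. Then $T_{xy}$ is a polynomial near $z$ that vanishes on an open set, so it vanishes near $z$. Consequently, $g^{-1}(u+v)$ is locally a function of $u$ plus a function of $v$. By Lemma 2(a), $g^{-1}$ is affine near $g(a)$, contrary to maximality.

So $\Gamma$ lies in the finitely many lines on which some $\ell_i$ equals an endpoint of $\ell_i(U)$. As $\Gamma$ is a $C^1$ graph over $(a,1)$, it is a straight segment. Its ends are $(a,1)$ and $(1,a)$. Therefore $a=T(\frac{1+a}2,\frac{1+a}2)\ge c_0$, a contradiction.

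**Step 3: $q$ is $C^\infty$.**

Fix a non-degenerate compact interval $J\subset(0,c_0)$. Since $T(x,y)\le y$, Step 2 lets us apply (∗) to the interior of $J$ for *every* $x_0\in(0,1)$.

Let $\omega(f,K;\delta)$ denote the modulus of continuity of $f$ on $K$, and put

$$\Omega(\delta)=\max_i\omega\big(r_i',\ \ell_i([0,1]\times J);\ \delta\big).$$

The interval $\ell_i([0,1]\times J)$ is a compact subset of $\ell_i(Q)$, since $\ell_i$ attains its extreme values on the square only at corners. Cover it by finitely many intervals on which (4) holds with $w=(1,0)$, and differentiate (4). Recall that $T_x=q(x)/q(T)$, that $T$ is locally Lipschitz, and that $\omega(q,K;\kappa\delta)\le(\kappa+1)\,\omega(q,K;\delta)$ for an interval $K$. We obtain a compact interval $K_0\subset(0,1)$ and a constant $C_0$ such that, for small $\delta$,

$$\Omega(\delta)\le C_0\big(\delta+\omega(q,K_0;\delta)\big).\tag{11}$$

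Conversely, let $K\subset(0,1)$ be any compact interval. Cover it by finitely many intervals on each of which some $M_\psi$ from (∗) is bounded away from zero. Given $\varepsilon>0$, split each $\psi q$ into a smooth function and a function of $L^1$-norm at most $\varepsilon$, both supported in $J$. The smooth part contributes a smooth function to (10). The other part contributes a function whose modulus of continuity is at most $m\varepsilon\Omega(\delta)$. Thus, for small $\delta$,

$$\omega(q,K;\delta)\le C_{K,\varepsilon}\,\delta+C_K\,\varepsilon\,\Omega(\delta),\tag{12}$$

where $C_K$ does not depend on $\varepsilon$.

Take $K=K_0$ and $C_0C_{K_0}\varepsilon\le1/2$. Then (11) and (12) give $\Omega(\delta)=O(\delta)$. Now (12), for arbitrary $K$, shows that $q$ is locally Lipschitz.

If $q\in C^{k,1}_{\rm loc}$ for some $k\ge0$, then $T_x$ belongs to the same class, and by (4) so does each $r_i'$. In (10), one more derivative can be moved onto the Lipschitz function $\psi q$. Hence $q\in C^{k+1,1}_{\rm loc}$. By induction, $q$, $T$, $A$, $B$, and the $r_i$ are all $C^\infty$.

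**Step 4: analyticity near one point.**

Put $p=1/q$, $\alpha=A'$, $\beta=B'$, $u_i=r_i'$, and

$$X=\alpha(x)+\sum_iu_i(\ell_i),\qquad Y=\beta(y)+\sum_i\lambda_iu_i(\ell_i),\qquad W=\sum_i\lambda_iu_i'(\ell_i).$$

These are $T_x$, $T_y$, and $T_{xy}$. Equation (9) reads

$$p(x)X=p(y)Y.\tag{13}$$

Applying $\partial_x\partial_y$, we get

$$Wp'(x)-Wp'(y)+\sum_i\lambda_i\big(p(x)-\lambda_ip(y)\big)u_i''(\ell_i)=0.\tag{14}$$

Since $g$ is unbounded, $p$ is not constant, so $p'\neq0$ on some interval $V$. The function $W$ does not vanish identically on $V\times(0,1)$, because $T(x',y)-T(x,y)$ changes from $0$ to $x'-x$ as $y$ goes from 0 to 1. After a small change of the first coordinate, we obtain a point $z_0=(x_0,y_0)\in Q$ with

$$W(z_0)\ne0,\qquad p(x_0)\ne\lambda_ip(y_0)\quad\text{for all }i.$$

Let $L_1,\dots,L_N$ be the forms $x,y,\ell_1,\dots,\ell_m$, and let $h_1,\dots,h_N$ be the functions $p,p,u_1',\dots,u_m'$. Equation (14) has the form $\sum_jc_jh_j'(L_j)=0$, where the $c_j$ are linear combinations of the values $h_k(L_k)$ and are non-zero at $z_0$.

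Apply $\prod_{k\ne j}\partial_k$. The only derivative of order $N$ that remains is $h_j^{(N)}$. So $h_j^{(N)}(L_j)$ is a rational function of the values $h_k^{(l)}(L_k)$ with $l<N$, and its denominator is non-zero at $z_0$.

Restrict these $N$ identities to a line through $z_0$ on which no $L_k$ is constant. They form a system of ordinary differential equations, solved for the highest derivatives, with an analytic right-hand side. Hence each $h_j$ is analytic near $L_j(z_0)$. By (13), $\alpha$ and $\beta$ are analytic near $x_0$ and $y_0$, respectively.

**Step 5: $p$, $\alpha$, $\beta$, and the $u_i$ extend to meromorphic functions on $\mathbb C$.**

For now, denote the germs of $p$ at $x_0$ and $y_0$ by $p_1$ and $p_2$. Attach $p_1,\alpha$ to the form $x$, attach $p_2,\beta$ to the form $y$, and attach $u_i$ to $\ell_i$. Equation (13) and its $y$-derivative give

$$u_i(\ell_i)=\frac{p_2(y)\,[Y-\lambda_iu_i(\ell_i)]-p_1(x)\,[X-u_i(\ell_i)]}{p_1(x)-\lambda_ip_2(y)},\tag{15}$$

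$$p_1(x)=\frac{\partial_y(p_2(y)Y)}{W},\qquad \alpha(x)=\frac{p_2(y)YW}{\partial_y(p_2(y)Y)}-\sum_iu_i(\ell_i).\tag{16}$$

There are symmetric formulas for $p_2$ and $\beta$. The square brackets in (15) do not contain $u_i$. So each formula expresses a function attached to one form through functions attached to the *other* forms. All denominators are non-zero at $z_0$.

*Continuation in the complex domain.* Let $D_\rho\subset\mathbb C^2$ be the open Euclidean ball of radius $\rho$ around $z_0$. Take the largest $\rho$ such that, for each $j$, the functions attached to $L_j$ extend meromorphically to the disc $L_j(D_\rho)$. Suppose that $\rho<\infty$.

A boundary point $t$ of $L_j(D_\rho)$ equals $L_j(z)$ for some $z\in\partial D_\rho$. By the equality case of the Cauchy–Schwarz inequality, $L_k(z)$ lies in the open disc $L_k(D_\rho)$ for all $k\ne j$. So the right-hand sides of the formulas for $L_j$ are meromorphic near $z$. By the identity theorem, they are annihilated by $\partial_j$. They therefore continue the functions attached to $L_j$ across $t$.

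The boundary circles are compact, so $\rho$ can be increased, a contradiction. Thus $\rho=\infty$.

*Agreement on the real square.* Let $I_j\subseteq L_j(Q)$ be the largest open interval around $L_j(z_0)$ on which the original functions attached to $L_j$ agree with their continuations. Consider the convex polygon

$$\{z\in Q:L_j(z)\in I_j\text{ for all }j\}.$$

If it is not $Q$, choose $z\in Q$ in the relative interior of one of its sides. Then $L_j(z)$ is an endpoint of $I_j$ for one $j$, and $L_k(z)\in I_k$ for all $k\ne j$.

With denominators cleared, the formulas for $L_j$ hold both for the original functions and for the continuations. Near $z$, they have the same numerators and denominators in both cases, and these denominators are analytic and not identically zero. So the functions attached to $L_j$ agree with their continuations on a dense subset of a neighborhood of $L_j(z)$. By continuity, they agree on the whole neighborhood. This contradicts the choice of $I_j$.

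Hence the agreement holds throughout $Q$. In particular, $p_1=p_2=p$, and (13) holds on $\mathbb C^2$.

**Step 6: $p(1)$ is finite and non-zero.**

The meromorphic function $q=1/p$ is integrable on $(\frac12,1)$, so it has no pole at 1. Thus $g$ extends holomorphically near 1, and $g(x)\sim c(1-x)^k$ for some $c>0$ and some integer $k\ge1$.

For $\xi>0$ and $t\downarrow0$, we have $1-T(1-t\xi,1-t)\sim t(\xi^k+1)^{1/k}$. Since $X=q(x)/q(T)$,

$$X(1-t\xi,1-t)\longrightarrow\Big(\frac{\xi^k}{\xi^k+1}\Big)^{(k-1)/k}.$$

On the other hand, if $\xi\ne-\lambda_i$ for all $i$, then

$$X(1-t\xi,1-t)=\alpha(1-t\xi)+\sum_iu_i\big(1+\lambda_i-t(\xi+\lambda_i)\big)$$

is a Laurent series in $t$ whose constant term does not depend on $\xi$. The limit must equal this constant term. Hence $k=1$, which means that $q(1)\ne0$.

**Step 7: $T$ extends to an entire function.**

Let $E$ be $\mathbb C$ with the poles of $p$ removed; this set is connected. For $x\in E$ and small complex $s$, let $\Phi(s,x)$ solve

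$$\partial_s\Phi=-p(\Phi),\qquad\Phi(0,x)=x.$$

The function $F(x,y)=\Phi(g(y),x)$ is holomorphic on a connected neighborhood of $E\times\{1\}$. For $x\in(0,1)$ and $s\ge0$, the function $g^{-1}(g(x)+s)$ solves the same initial value problem. So $F=T$ at the points of $Q$ near $(\frac12,1)$. By the identity theorem, $X=F_x$ on the whole neighborhood. In particular, $X$ is holomorphic at every point of $E\times\{1\}$.

Suppose that $u_i$ has a pole at $t$. At all points of the complex line $\ell_i=t$ outside a discrete set, the other functions in (13) are holomorphic. Near these points, $X$ is unbounded. Also, (15) forces $p(x)=\lambda_ip(y)$ at these points. Thus

$$p(t-\lambda_iy)=\lambda_ip(y)$$

as meromorphic functions of $y$. By Step 6, $t-\lambda_i\in E$. So $X$ is holomorphic at $(t-\lambda_i,1)$, a point of the same line. This is a contradiction.

Hence all the $u_i$ are entire. Since $F(x,1)=x$, the function $\alpha(x)=1-\sum_iu_i(x+\lambda_i)$ is entire too. So $X$ is entire, and by commutativity so is $Y(x,y)=X(y,x)$. Integrating, we extend $T$ to an entire function on $\mathbb C^2$.

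**Step 8: $T$ is the product.**

The identities that define a t-norm persist on $\mathbb C$. Since $T_y(1,1)=1$, for every $y$ near 1 there is a $y^*\in\mathbb C$ with $T(y,y^*)=1$. Then

$$T(T(x,y),y^*)=T(x,1)=x.$$

So $x\mapsto T(x,y)$ is an injective entire function, and it is therefore affine. Thus $T_{xx}=0$ for $y$ near 1, and hence everywhere. The conditions $T(0,y)=0$ and $T(1,y)=y$ now give $T(x,y)=xy$. ∎

### 2.6 Proof of Theorem 1: combining the blocks

Let a t-norm $T$ be a ridge sum. By Lemmas 3–5, it is continuous and each block is a rescaled $T_P$ or $T_L$. We apply Lemma 2(b) three times.

*A product block fills the whole square.* On such a block $[a,b]^2$, we have $T_x=(y-a)/(b-a)$. For $a<y<b$, we have $T_x=1$ to the left of the block and $T_x=0$ to its right. If $a>0$ or $b<1$, the jump across $x=a$ or $x=b$ would depend on $y$. So $[a,b]=[0,1]$, and $T=T_P$.

From now on, all blocks are Łukasiewicz blocks, on which $T=\max(a,x+y-b)$.

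*Every block has $a=0$ or $b=1$.* Inside the block, the jump across $x+y=a+b$ is 1. If $0<a<b<1$, this line also passes through a point $(a-\varepsilon,b+\varepsilon)\in Q$, near which $T=x$. The jump there is 0, a contradiction. In particular, there are at most two blocks.

*If there is a block, the intervals $[a,b]$ cover $[0,1]$.* Otherwise, $T=\min$ near some point of the diagonal, and the jump across the diagonal is $-1$ there. But a block contains diagonal points near which $T$ is affine.

So there are three possibilities:

- there are no blocks, and $T=T_M$;
- there is one block, and $T=T_L$;
- there are two blocks, over $[0,e]$ and $[e,1]$, and $T=T_e$.

It remains to count neurons. The upper bounds are given by (3). The output of one neuron is constant along a family of parallel lines, which is not true of $T_M$ or $T_P$. The operation $T_e$ has non-zero jumps across $x=e$, $y=e$, and $x+y=e$. By Lemma 2(b), it needs three different weight directions. This completes the proof of Theorem 1. ∎

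### 2.7 Proof of Theorem 2

The involution $f(x,y)\mapsto1-f(1-x,1-y)$ exchanges t-norms and t-conorms. It preserves the form (1) and the number of neurons. So Theorem 2 follows from Theorem 1. ∎

## 3 Activation Functions and Operations with More Inputs

### 3.1 Which activation functions can occur?

Neurons with parallel weight vectors can cancel each other in arbitrary ways, so it is natural to merge them first.

**Theorem 3.** *Let a t-norm or a t-conorm be represented in the form (1), with continuous $s_j$ and with non-zero, pairwise non-parallel vectors $(w_{j1},w_{j2})$. Then, on the range of its input, each $s_j$ is a polynomial of degree at most $\max(2,n-2)$ plus a linear combination of at most two functions $(z-c)_+$.*

*All the $s_j$ are polynomials on these ranges if and only if the operation is $xy$ or $x+y-xy$.*

*Comment.* By Theorem 1 and (3), one hidden layer of rectified linear neurons computes exactly the t-norms $T_L$, $T_M$, and $T_e$. One hidden layer of logistic, hyperbolic tangent, or softplus neurons computes no t-norm exactly. Indeed, its output is analytic on $\mathbb R^2$, so it would have to equal $xy$ everywhere, whereas it grows at most linearly.

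### 3.2 What if a rule has three or more conditions?

By associativity, a t-norm also defines an operation $T(x_1,\dots,x_d)$ with $d$ inputs.

**Theorem 4.** *Let $T$ be a t-norm and let $d\ge3$. Then $T(x_1,\dots,x_d)$ is a ridge sum if and only if $T=T_L$ or $T=T_P$. The only t-conorms with this property are $\min(x+y,1)$ and $x+y-xy$.*

*Comment.* For rectified linear neurons, the obstruction for the minimum and the maximum is known [13]. The polarization formula used below is classical; see [10] for its use in neural networks.

### 3.3 Proof of Theorems 3 and 4

By duality, it is enough to consider t-norms.

*Theorem 3.* By Theorem 1 and (3), we have $T=P+\sum_k\rho_k(L_k)$. Here $P$ is a polynomial of degree at most 2, each $\rho_k$ is a combination of at most two functions $(z-c)_+$, and $T$ has a non-zero jump across a level line of each $L_k$. For the product, the sum is empty.

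By Lemma 2(b), these forms occur, up to scaling, among those of the network. Absorb the scalings and the biases into the functions of one variable, and put $\rho_j=0$ for the remaining forms. Then

$$\sum_{j=1}^n(s_j-\rho_j)(L_j)=P.$$

Apply $\prod_{k\ne j}\partial_k$. We find that $(s_j-\rho_j)^{(n-1)}$ is a polynomial of degree at most $3-n$ if $n\le3$, and is zero if $n>3$. So $s_j-\rho_j$ is a polynomial of degree at most $\max(2,n-2)$. A change of sign of the input affects only the polynomial part, since $(c-z)_+=(z-c)_+-(z-c)$.

The last assertion follows because the product is the only polynomial in the list. ∎

*Theorem 4.* We have $T_L(x_1,\dots,x_d)=(x_1+\dots+x_d-d+1)_+$, and

$$x_1\cdots x_d=\frac1{2^d\,d!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,(\epsilon_1x_1+\dots+\epsilon_dx_d)^d.$$

Conversely, fixing some variables in a ridge sum leaves a ridge sum. Setting $x_3=\dots=x_d=1$ shows that $T$ is in the list of Theorem 1. To exclude the other two entries, set all variables after the third equal to 1.

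- For $T_M$, take $x_3=1/2$. The function $\min(x,y,1/2)$ has jump $-1$ across the diagonal for $x<1/2$, and jump 0 for $x>1/2$.
- For $T_e$, take $x_3=e/2$. The resulting function is $\big(e/2-(e-x)_+-(e-y)_+\big)_+$. Its jump across $x=e$ is $-1$ for $y>e$, and 0 for $y<e/2$.

Both cases contradict Lemma 2(b). ∎

### 3.4 Remaining open problems

Our proof of continuity uses monotonicity. We do not know which non-monotone associative operations with the same boundary values are ridge sums.

Our results concern exact computation. It would be useful to know which t-norms are uniform limits of networks with a fixed number of neurons, and how fast the error decreases with the number of neurons for the other t-norms.

## 4 Conclusions

Passing from one neuron to any finite number of neurons in one hidden layer adds few t-norms. Besides the Łukasiewicz operation, we get the minimum, the product, and the family $T_e$, and three neurons always suffice. The same holds for the dual t-conorms.

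The Łukasiewicz operation, the minimum, and the product are the three basic t-norms of mathematical fuzzy logic [11]. Theorem 1 singles them out on computational grounds: they are exactly the t-norms computed by at most two neurons.
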